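# The Information Cost of Finite-Order Anti-Aliasing Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much more information an $M$-fold decimator loses with the best filter of a given order than with the ideal anti-aliasing filter. The processes are Gaussian, the ideal passband consists of $J$ arcs, and its signal-to-noise advantage over its aliases vanishes only at the band edges, like the $(q-1)$-th power of the distance. For rational filters of order $n$, the least excess loss is asymptotic to an explicit constant times $\sqrt n\exp(-\pi\sqrt{2qn/J})$. For FIR filters of order $N$, the same formula, with the same constant, holds with $n=N/M$. FIR energy compaction filters, in contrast, attain only the order $N^{-q}$. The converse rests on an exact sum rule for the alias rejection of an FIR filter.

## I. Introduction

A decimator filters its input and keeps every $M$-th sample. Geiger and Kubin [1] asked which filter preserves the most information about a signal correlated with the input. For Gaussian processes they found an ideal filter: of each set of $M$ aliasing frequencies, it passes the one with the best signal-to-noise ratio (SNR). Filters of this type also maximize the capacity of sampled channels [2] and minimize the distortion of sampled sources [3].

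Finite orders were left open in [1]. As a substitute, that paper proposes FIR energy compaction filters [4], which obey the Nyquist-$M$ condition. Constrained FIR and IIR filter banks have also been optimized for coding gain [5]. To our knowledge, this literature does not say *how much information a limit on the order must cost*. That is the question treated here.

The closest quantitative results come from rational approximation. Newman [7] discovered root-exponential convergence for $|x|$. Vyacheslavov [8] determined the $L^p$ error for the sign function and its primitives up to constant factors, and Stahl [9] found the exact constant for powers of $x$ in the uniform norm. For $M=2$, the decimator leads to a constrained, weighted approximation of a step, so these results suggest the exponent. For general $M$, a single filter has to produce $M$ coupled approximants that sum to one.

We make three contributions. First, we prove a sum rule: a weighted integral of the logarithmic alias rejection of an order-$N$ FIR filter is at most $2\pi^2N/M$, with an explicit deficit (Section III). Second, under Assumption 1 below, we find the least excess loss of FIR and IIR filters up to a factor $1+o(1)$, for every $M$ and any finite number of bands (Section IV). Third, an elementary comparison shows that the Nyquist-$M$ condition reduces the convergence of FIR filters to a power law, at every fixed noise level (Section V). Section VI evaluates the results for the example of [1], and Section VII discusses their limits.

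## II. Preliminaries and Notation

Frequencies lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $H(\theta)$ stands for $H(e^{j\theta})$. Fix $M\ge2$. The *aliases* of $\theta$ are $\theta_k=\theta+2\pi k/M$ for $k=0,\dots,M-1$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between positive constants. The letter $C$ denotes constants independent of the filter and its order.

**Definition 1 (Passband).** A passband $P=-P$ is a union of $J$ open arcs with disjoint closures that contains exactly one alias $\theta^*$ of all but finitely many $\theta$. The stopband is $Q=\mathbb T\setminus\overline P$, and $d(\theta)$ is the distance from $\theta$ to $P$.

Let $\mathcal E$ be the set of the $2J$ edges of $P$, and let $\mathcal A\supseteq\mathcal E$ be the set of their aliases. Put $s_a=-1$ if $a$ is a left endpoint of an arc of $P$, and $s_a=1$ for all other $a\in\mathcal A$. Every edge $a$ has exactly one other edge $a'$ among its aliases, and $s_{a'}=-s_a$. We use the coordinates
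$$y_a=2s_a\tan\frac{\theta-a}2,\qquad a\in\mathcal A,$$
which extend to Möbius functions of $z=e^{j\theta}$. Near an edge, $y_a>0$ is the stopband side, and there $y_{a'}(\theta^*)=-y_a(\theta)$. Removing all arcs $|y_a|\le\epsilon$, $a\in\mathcal A$, from $\mathbb T$ and $Q$ gives the sets $\mathbb T_\epsilon$ and $Q_\epsilon$.

The signal $\mathbf S$ and the decimator input $\mathbf X$ are real, jointly stationary Gaussian processes with log-integrable power spectral densities (PSDs). Put
$$\alpha=S_X-\frac{|S_{SX}|^2}{S_S},\qquad \gamma=\frac{|S_{SX}|^2}{S_S\,\alpha},\qquad W(\theta)=\frac{\alpha(\theta)|H(\theta)|^2}{\sum_k\alpha(\theta_k)|H(\theta_k)|^2}.$$
For a signal in independent additive noise, $\alpha$ is the noise PSD and $\gamma$ is the SNR. By [1, proof of Thm. 2], the information about $\mathbf S$ per output sample is
$$\bar I(H)=\frac1{4\pi}\int_{\mathbb T}\ln\Big(1+\sum_k\gamma(\theta_k)W(\theta_k)\Big)d\theta. \tag{1}$$

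**Assumption 1.** The functions $\gamma$, $\alpha$ and $1/\alpha$ are bounded. There are a passband $P$ and a number $q\ge1$ such that
$$w(\theta):=\frac M{4\pi}\,\frac{\gamma(\theta^*)-\gamma(\theta)}{1+\gamma(\theta^*)}\,\frac{\alpha(\theta)}{\alpha(\theta^*)}\asymp d(\theta)^{q-1}\quad\text{on }Q,$$
and $w/d^{q-1}$ has a limit $w_a>0$ at each edge $a$.

The typical case is $q=2$. It occurs when $\alpha$ is positive and continuous, $\gamma$ is continuously differentiable, and the best alias is unique except at finitely many points, where two aliases cross with different slopes. Piecewise constant spectra without ties give $q=1$. In all cases the ideal filter $1_P$ maximizes (1).

**Definition 2 (Excess Information Loss).** The excess loss of $H$ is $\Delta(H)=\bar I(1_P)-\bar I(H)$. Its infimum over nonzero real FIR filters of order at most $N$ is $\Delta^{\rm FIR}_N$. Its infimum over nonzero real, stable, causal rational filters with numerator and denominator degrees at most $n$ is $\Delta^{\rm IIR}_n$.

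Thus $\Delta(H)$ is the amount by which the relevant information loss rate of [1] exceeds its minimum. It is governed by the *alias ratio* $R(\theta)=|H(\theta)/H(\theta^*)|^2$.

**Lemma 1.** *Under Assumption 1, $\Delta(H)\asymp\int_Qd^{q-1}W\,d\theta$. Moreover, with $\hat R=\min(R,C)$,*
$$\int_Qw(\theta)R(\theta)W(\theta^*)\,d\theta\le\Delta(H)\le\int_Qw\hat R\,(1+C\hat R)\,d\theta .$$

**Lemma 2.** *The value $\Delta_n^{\rm IIR}$ does not change if stability and causality are dropped, with $\Delta$ defined through (1). Furthermore, $\Delta^{\rm FIR}_{Mn}\le\Delta^{\rm IIR}_n$.*

*Proofs:* See Appendix D.

Lemma 2 uses the classical form of a recursive decimator whose denominator is a polynomial in $z^M$ [6].

## III. A Sum Rule for Alias Rejection

Associate with the passband the kernel and the constant
$$K(\theta)=\frac12\sum_{a\in\mathcal E}s_a\cot\frac{\theta-a}2,\qquad \Gamma=-\sum_{a\in\mathcal E}\ \sum_{b\in\mathcal E\setminus\{a\}}s_as_b\ln|e^{ja}-e^{jb}| .$$
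On $Q$ we have $K(\theta)=\int_P|e^{j\theta}-e^{j\vartheta}|^{-2}d\vartheta\asymp1/d(\theta)$, while $K<0$ on $P$. Since $K$ is the derivative of $\sum_as_a\ln|e^{j\theta}-e^{ja}|$,
$$\int_{Q_\epsilon}K\,d\theta=2J\ln\frac1\epsilon+\Gamma+O(\epsilon). \tag{2}$$

Let $V$ be the Poisson integral of $1_P$ in the unit disc, extended to the circle by radial limits. Then $V=1$ on $P$, $V=0$ on $Q$, and $V=1/2$ at the edges.

The magnitude response of an FIR filter of order at most $N$ is a multiple of $\prod_{i=1}^N|e^{j\theta}-z_i|$ with $|z_i|\le1$. Here outside zeros are reflected, and missing ones are placed at the origin.

**Theorem 1.** *For every passband and every nonzero FIR filter of order at most $N$,*
$$\lim_{\epsilon\to0}\int_{Q_\epsilon}K\ln\frac1R\,d\theta=2\pi^2\Big(\frac NM-\sum_{i=1}^NV(z_i)\Big)\le\frac{2\pi^2N}M .$$
*Equality holds if and only if all $z_i$ lie on the stopband.*

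*Proof:* See Appendix A.

Like Bode's sensitivity integral, this is a conservation law. A zero on the stopband supplies $2\pi^2/M$ units of rejection, and its position only decides how they are distributed.

## IV. Excess Information Loss: FIR and IIR Filters

**Theorem 2.** *Let Assumption 1 hold, and put*
$$A=\Big(e^{q\Gamma}\prod_{a\in\mathcal E}w_a\Big)^{1/(2J)},\qquad D(n)=4\pi A\sqrt{\frac{2Jn}q}\,\exp\Big(-\pi\sqrt{\frac{2qn}J}\Big).$$
*Then, as the orders tend to infinity,*
$$\Delta^{\rm IIR}_n\sim D(n)\qquad\text{and}\qquad\Delta^{\rm FIR}_N\sim D(N/M).$$

*Proof:* Appendix B shows $\Delta^{\rm FIR}_N\ge(1-o(1))D(N/M)$, and Appendix C shows $\Delta^{\rm IIR}_n\le(1+o(1))D(n)$. Lemma 2 and $D(\lfloor N/M\rfloor)\sim D(N/M)$ give the other two inequalities. ∎

Recursion is therefore worth a factor $M$ in the order, and it does not improve even the leading constant beyond that. The exponent does not depend on the positions of the bands. The constant depends on the spectra only through the edges and the numbers $w_a$.

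The result has a worst-case interpretation for non-Gaussian signals.

**Corollary 1.** *Let $\mathbf X$ be the sum of a signal and independent Gaussian noise, with fixed PSDs as above satisfying Assumption 1. For each filter, take the largest relevant information loss rate over all stationary signals with the given PSD and finite differential entropy rate. The infimum of this worst case exceeds the Gaussian loss rate of the ideal filter by $(1+o(1))D(n)$ for stable, causal rational filters of order $n$, and by $(1+o(1))D(N/M)$ for FIR filters of order $N$.*

*Proof:* By [1, Thm. 3], for every stable, causal filter the Gaussian signal has the largest loss rate in this class. ∎

## V. Excess Information Loss: Energy Compaction Filters

A filter is Nyquist-$M$ if $\sum_k|H(\theta_k)|^2=M$ for all $\theta$. An optimal FIR compaction filter for $\gamma$ maximizes $\int\gamma|H|^2d\theta$ among such filters of a given order. For white noise, this is the design suggested in [1].

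**Lemma 3.** *Under Assumption 1, every Nyquist-$M$ FIR filter of order $N\ge1$ has $\Delta(H)\ge N^{-q}/C$. The optimal FIR compaction filters for $\gamma$ have $\Delta(H)\asymp N^{-q}$.*

*Proof:* See Appendix D.

In the typical case $q=2$, reaching a small excess loss $\Delta$ thus takes an order proportional to $\Delta^{-1/2}$ with compaction filters. By Theorem 2, the least sufficient FIR order is asymptotic to
$$\frac{MJ}{4\pi^2}\ln^2\frac1\Delta .$$
The reason is that information depends on $H$ only through the quotient $W$. The Nyquist-$M$ condition keeps the denominator of $W$ between two constants, and so forfeits the advantage of rational over polynomial approximation.

## VI. Examples

As in [1], let $S_S=1+\cos\theta$, and let the noise be white with variance $\sigma^2$. Then $P=(-\pi/M,\pi/M)$, $J=1$, $q=2$, and
$$\Gamma=2\ln\Big(2\sin\frac\pi M\Big),\qquad w_a=\frac{M\sin(\pi/M)}{2\pi(1+\sigma^2+\cos(\pi/M))}.$$
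Theorem 2 gives
$$\Delta_N^{\rm FIR}\sim\frac{8\sin^3(\pi/M)}{1+\sigma^2+\cos(\pi/M)}\,\sqrt{MN}\;e^{-2\pi\sqrt{N/M}},$$
whereas compaction filters lose an amount of order $N^{-2}$.

The difference is already visible for short filters in strong noise. Let $M=N=2$ and $\sigma^2\to\infty$. The optimal compaction filter is proportional to $1+z^{-1}$, and expanding (1) gives $\sigma^2\Delta\to1/\pi-1/4\approx0.068$. For $1+2bz^{-1}+z^{-2}$ with $b>0$, it gives
$$\sigma^2\Delta\to\frac1\pi-b+\frac{b^2}{\sqrt{1+b^2}},$$
which is about $0.018$ at $b=0.8$.

## VII. Discussion and Outlook

For Gaussian signals in white noise, energy compaction and information maximization select the same ideal filter [1]. For FIR filters under Assumption 1, the ratio of their excess losses grows without bound with the order.

The results are asymptotic for fixed spectra and fixed $M$. They do not identify the best filter of a given small order. As in [1], no noise enters after the filter, and reconstruction is unconstrained. This matters because the filters constructed here have a large dynamic range and place zeros very close to the band edges. The effects of output quantization and of uncertain edge positions remain open, as does the extension to filter banks.

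## Appendix A: Proof of Theorem 1

We use the elementary bound
$$\int_E\big|\ln|e^{j\theta}-z|\big|\,d\theta\le C|E|\ln\frac1{|E|}\qquad(|z|\le1,\ |E|\le\tfrac12). \tag{3}$$

Define $V_\epsilon$ on the closed disc by
$$\pi^2\big(V_\epsilon(z)-1/M\big)=\int_{\mathbb T_\epsilon}\ln|e^{j\theta}-z|\,K\,d\theta .$$
The terms of $a$ and $a'$ cancel in $\sum_kK(\theta_k)$, so this sum is zero. The function $\ln|H(\theta^*)|$ has period $2\pi/M$ and therefore integrates to zero against $K$ on $\mathbb T_\epsilon$, as do constants. Since $R=1$ on $P$,
$$\int_{Q_\epsilon}K\ln R\,d\theta=2\pi^2\Big(\sum_iV_\epsilon(z_i)-\frac NM\Big). \tag{4}$$
It remains to show $V_\epsilon\to V$. For later use we also prove the uniform bound
$$V_\epsilon\ge\min(V,\tfrac12)-C\sqrt\epsilon. \tag{5}$$

As a principal value, $K$ has Fourier coefficients $-\pi|m|\widehat{1_P}(m)$. Expanding the logarithm gives, for $|z|<1$,
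$$\mathrm{p.v.}\!\int_{\mathbb T}\ln|e^{j\theta}-z|\,K\,d\theta=\pi^2\big(V(z)-1/M\big). \tag{6}$$

Consider the contributions of the removed arcs to (6). Near $\mathcal A\setminus\mathcal E$ the kernel is bounded, and near an edge $K\,d\theta=(1/y+O(1))|dy|$ with $y=y_a$. By (3), the bounded parts contribute $O(\sqrt\epsilon)$. So does the singular part at $a$ if $|z-e^{ja}|\ge\sqrt\epsilon$, since the logarithm then has derivative $O(\epsilon^{-1/2})$.

At most one edge is closer to $z$ than this. For that edge put $\zeta=y_a(z)$ and $h=|\arg\zeta|$. Its singular part contributes
$$\int_0^\epsilon\ln\Big|\frac{y-\zeta}{y+\zeta}\Big|\frac{dy}y\le\pi^2\Big(\frac h\pi-\frac12\Big)_+ , \tag{7}$$
because the integrand has constant sign and its integral over $(0,\infty)$ is $\pi h-\pi^2/2$. This integral is the one behind Newman's lower bound [7].

The function $V-h/\pi$ is bounded and harmonic, with boundary values zero near $\zeta=0$. By reflection,
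$$V(z)=h/\pi+O(|\operatorname{Im}\zeta|). \tag{8}$$
This proves (5) for $|z|<1$. All estimates pass to radial limits, and the integral in (7) vanishes on the radius ending at $e^{ja}$. Hence (5) and $V_\epsilon\to V$ hold on the closed disc. Finally, $V$ vanishes exactly on $Q$. ∎

## Appendix B: Proof of Theorem 2, Lower Bound

In this appendix and the next we use a large parameter $\ell$, with
$$\tau=e^{-q\ell},\qquad 2\pi^2n(\ell)=qJ\ell^2+\Big(q\Gamma+\sum_{a\in\mathcal E}\ln w_a\Big)\ell .$$
Solving for $\ell$ shows that $D(n(\ell))\sim4J\ell\tau$.

Choose $\ell$ with $n(\ell)=N/M$, so that $N=O(\ell^2)$. Let $H$ be FIR of order at most $N$. We must show $\Delta(H)\ge(4J-o(1))\ell\tau$, so we may assume $\Delta(H)\le4J\ell\tau$.

Steps 1 and 2, together with Jensen's inequality, would give half of this bound. Steps 3 and 4 gain a factor two from unavoidable stopband ripple. The same factor is familiar from extremal polynomials on arcs [11]. The facts on outer and conjugate functions used below can be found in [12].

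### Step 1: Normalization

Fix a small $\delta_0>0$. Let $\Lambda_0=\ln(w_ay_a^q)$ on the arcs $0<y_a<\delta_0$, $a\in\mathcal E$, and $\Lambda_0=0$ elsewhere. Put $\Lambda=q\ell1_Q+\Lambda_0$. On $Q$ we have $we^{-\Lambda_0}\asymp K$, and the ratio tends to one at the edges.

Let $\epsilon=\ell^6e^{-\ell}$ and $E=\{\theta\in Q_\epsilon:W(\theta^*)<1-1/\ell\}$. The quantity $1-W(\theta^*)$ is the sum of $W$ over the stopband aliases of $\theta$. Hence Lemma 1 gives
$$|E|\le C\ell\,\epsilon^{1-q}\Delta(H)\le C\epsilon/\ell^4 .$$
On $\mathbb T$, write
$$\ln R+\Lambda=\varphi+r,$$
where $\varphi$ equals the left side on $Q_\epsilon\setminus E$ and is zero elsewhere. By (3), and since $K\le C/\epsilon$ on $Q_\epsilon$,
$$\|r\|_1\le C\ell^3\epsilon,\qquad\int_E(1+|r|)K\,d\theta=O(1/\ell). \tag{9}$$
Lemma 1 also gives
$$\Delta(H)\ge(1-1/\ell)\,\tau\int_{Q_\epsilon\setminus E}we^{-\Lambda_0}e^\varphi\,d\theta. \tag{10}$$
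In particular, $\int_{Q_\epsilon}e^\varphi K\,d\theta=O(\ell)$.

### Step 2: Applying the sum rule

By (2),
$$\int_{Q_\epsilon}\Lambda K\,d\theta=q\ell\Big(2J\ln\frac1\epsilon+\Gamma\Big)-qJ\ln^2\epsilon+\ln\frac1\epsilon\sum_a\ln w_a+O(1)=2\pi^2n(\ell)+O(\ln^2\ell).$$
Together with (4), (5) and (9), this yields
$$\int_{Q_\epsilon}\varphi K\,d\theta\ge2\pi^2\sum_i\min\big(V(z_i),\tfrac12\big)-O(\ln^2\ell). \tag{11}$$
Since $\varphi_+\le e^\varphi$, it follows that
$$\int_{Q_\epsilon}|\varphi|K\,d\theta=O(\ell),\qquad\sum_iV(z_i)=O(\ell). \tag{12}$$

Near an edge $a$ we use the variable $t=\ln y_a$ on
$$I=[-\ell+12\ln\ell,\ -\ln\ell],\qquad |I|\sim\ell .$$
There $K\,d\theta=(1+O(1/\ell))\,dt$. Let $\varphi_a$ equal $\varphi$ on this arc and zero elsewhere. Let $\mathcal Z_a$ index the zeros with $0<|y_a(z_i)|\le2/\ell$ and $h_i:=|\arg y_a(z_i)|\le\pi/2$. For these zeros, (8) gives $V(z_i)=(1+O(1/\ell))h_i/\pi$. Define
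$$m_a=\frac1{|I|}\int_Ie^{\varphi_a}dt,\qquad\mu_a=\frac1{|I|}\Big(\int_I\varphi_a\,dt-2\pi\sum_{i\in\mathcal Z_a}h_i\Big).$$
Both are bounded, by (10) and (12).

The part of $Q_\epsilon$ outside the $2J$ arcs has $K$-measure $O(\ln\ell)$. By Cauchy–Schwarz and $\varphi_+^2\le2e^\varphi$, the integral of $\varphi_+K$ over it is $o(\ell)$. Thus (10) and (11) give
$$\Delta(H)\ge\ell\tau\Big(\sum_am_a-o(1)\Big),\qquad\sum_a\mu_a\ge-o(1).$$
By convexity of the exponential, it now suffices to prove
$$m_a\ge2e^{\mu_a}-o(1). \tag{13}$$

### Step 3: The phase oscillates

After mirroring the frequency axis if necessary, assume $s_a=1$. Then $y_a$ maps the disc onto the upper half-plane. A tilde denotes the conjugate function.

Let $G=\exp((\varphi_a+j\tilde\varphi_a)/2)$, an outer function in the Hardy space $H^2$. Let $B$ be the Blaschke product of the zeros with $|z_i|<1$, and let $B_a$ be its part indexed by $\mathcal Z_a$. On the circle put
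$$\Omega=GB_a/\overline G=e^{j\tilde\varphi_a}B_a .$$

Write $\theta'=\theta+a'-a$ and $[f]=f(\theta)-f(\theta')$. Checking one factor at a time shows that
$$\exp\big(j\,\widetilde{\ln|H|^2}\big)=\mathrm{const}\cdot e^{jN\theta}/B\quad\text{a.e.}$$
The conjugate of $\ln|H(\theta^*)|^2$ has period $2\pi/M$ and drops out of $[\,\cdot\,]$. Hence $\varphi=\ln R+\Lambda-r$ gives
$$\Omega(\theta)=\mathrm{const}\cdot e^{j[\tilde\Lambda]}\,e^{-j[\tilde r]}\cdot e^{j\tilde\varphi(\theta')}\,e^{-j(\tilde\varphi-\tilde\varphi_a)(\theta)}\,B(\theta')\,\frac{B_a(\theta)}{B(\theta)} .$$
We examine the factors on $I'$, the interval $I$ shortened by one at each end. There $\theta'\in P$.

*The factor containing $\Lambda$.* The conjugate of $1_Q$ has derivative $K/\pi$. On the real line, $1_{y>0}\ln y$ is the real part of $\log y+j\log^2y/(2\pi)$. Its imaginary part is $\ln^2|y|/(2\pi)$ plus a constant on each half-line. Apply this at $a$ and, with reversed orientation, at $a'$. Since $y_a\le1/\ell$, we get
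$$\frac d{dt}[\tilde\Lambda]=\frac{2q}\pi(t+\ell)+O(1).$$

*The factor containing $r$.* Kolmogorov's inequality states that $|\{|\tilde r|>\lambda\}|\le C\|r\|_1/\lambda$. Take $\lambda=1/\ell$, and use (9) and $y_a\ge\ell^6\epsilon$. This shows $|[\tilde r]|\le2/\ell$ outside a set of $t$-measure $O(\ell^{-2})$.

*The factors containing $\varphi$.* Off the support of a function $f$,
$$|\tilde f'(\theta)|\le\frac1\pi\int\frac{|f(\vartheta)|}{|e^{j\theta}-e^{j\vartheta}|^2}\,d\vartheta .$$
In both factors, each point $\vartheta$ of the support has distance at least $d(\vartheta)/C$ from the arc of evaluation. The two phases therefore have total variation at most $C\int|\varphi|/d=O(\ell)$, by (12).

*The Blaschke factors.* Over an arc, the phase of the factor with zero $z_i$ varies by $2\pi$ times the harmonic measure of the arc at $z_i$. For $B(\theta')$, this is at most $2\pi V(z_i)$. If $i\notin\mathcal Z_a$, the half-plane Poisson kernel at $y\in(0,1/\ell)$ is at most nine times its value at $-y$, which corresponds to a point of $P$. So each factor of $B/B_a$ contributes at most $18\pi V(z_i)$. By (12), the total is $O(\ell)$.

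In summary, up to an error of norm $O(1)$ in $L^1(I',dt)$,
$$\Omega=\exp\Big(j\frac q\pi(t+\ell)^2+j\chi(t)\Big), \tag{14}$$
where $\chi$ is real and has total variation $O(\ell)$.

### Step 4: The factor two

Fix $0<\eta<\pi/2$. For $x\in I$, let $\langle\cdot\rangle_x$ denote the average against harmonic measure at the point $\zeta_x$ of the disc where $y_a=e^{x+j\eta}$. On $y_a>0$ this measure is $p(x-t)\,dt$, with
$$p(t)=\frac{\sin\eta}{2\pi(\cosh t-\cos\eta)},\qquad\int_{\mathbb R}p\,dt=\kappa:=1-\frac\eta\pi .$$

We have $\langle G\rangle_x=G(\zeta_x)$ and $\langle\overline G\Omega\rangle_x=G(\zeta_x)B_a(\zeta_x)$. The Gram matrix of the unit vectors $1$ and $\Omega$ has largest eigenvalue $1+|\langle\Omega\rangle_x|$. Therefore
$$2|G(\zeta_x)|^2|B_a(\zeta_x)|\le|G(\zeta_x)|^2\big(1+|B_a(\zeta_x)|^2\big)\le\big(1+|\langle\Omega\rangle_x|\big)\langle|G|^2\rangle_x. \tag{15}$$
We take logarithms and average over $x\in I$, using four estimates.

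1. The average mass of the measure outside the arc $I'$ is $\eta/\pi+o(1)$. Hence the average of $\langle|G|^2\rangle_x$ is at most $m_a+\eta/\pi+o(1)$.

2. Since $t+\ell\ge12\ln\ell$, the function $\exp(jq(t+\ell)^2/\pi)$ has a primitive of size $O(1/\ln\ell)$ on $I'$. Integration by parts bounds the integral of (14) against $p(x-t)$ by
$$\frac{C_\eta}{\ln\ell}\Big(1+\int_{I'} p(x-t)\,|d\chi(t)|\Big).$$
The average of this bound is $o(1)$. So the average of $|\langle\Omega\rangle_x|$ is at most $\eta/\pi+o(1)$.

3. We have $\ln|G(\zeta_x)|^2=(p*\varphi_a)(x)$. The function $t\mapsto\int_{x\notin I}p(x-t)\,dx$ is nonnegative and bounded in $L^2(I)$, and $\|(\varphi_a)_+\|_{L^2(I)}=O(\sqrt\ell)$. Thus
$$\int_I\ln|G(\zeta_x)|^2dx\ge\kappa\int_I\varphi_a\,dt-O(\sqrt\ell).$$

4. In the variable $\log y_a$, minus the log-modulus of a Blaschke factor is the Green function of a strip of width $\pi$, with its pole at height $h_i$. Its integral along the line at height $\eta$ is $2\min(\eta,h_i)(\pi-\max(\eta,h_i))\le2\pi\kappa h_i$.

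With Jensen's inequality, (15) now gives
$$\ln2+\kappa\mu_a\le\ln\big(m_a+\eta/\pi+o(1)\big)+\eta/\pi+o(1).$$
Since $\eta$ is arbitrary and $m_a$, $\mu_a$ are bounded, (13) follows. ∎

## Appendix C: Proof of Theorem 2, Upper Bound

By Lemma 2, poles on the unit circle are allowed. Put $c=q/(2\pi^2)$ and $\psi(t)=\ln\coth(|t|/2)$, so that $\int_{\mathbb R}\psi\,dt=\pi^2/2$.

Nodes whose logarithms grow like $\sqrt i$ are classical in rational approximation; see Ganelius [10]. We need an estimate for them that retains the ripple.

**Lemma 4.** *Let $b>0$, $0<\beta<1$ and $t_i=\sqrt{(i-\beta)/b}$. As $t\to\infty$,*
$$\sum_{i\ge1}\psi(t-t_i)\ge\pi^2bt-\ln|2\sin\pi(bt^2+\beta)|-o(1).$$
*In particular, the sum is at least $\pi^2bt-C$ for all real $t$.*

*Proof:* See Appendix D.

Fix a small $\delta>0$ such that the arcs $|y_a|\le3\delta$, $a\in\mathcal A$, are disjoint. Error terms below may depend on $\delta$, except that the constants in $O(\delta)$ do not.

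### Step 1: Zeros and poles at the edges

For an edge $a$, define $\epsilon_a=\epsilon_{a'}$ by $\epsilon_a^q\sqrt{w_aw_{a'}}=\tau$. Put
$$x_i=\epsilon_ae^{t_i},\qquad t_i=\sqrt{(i-\tfrac12)/c},\qquad Z_a(y)=\prod_{i=1}^{n_a}\frac{y-x_{2i}}{y+x_{2i-1}},$$
where $n_a$ is the largest integer with $x_{2n_a}\le\delta$. Then $n_a=\frac c2\ln^2(\delta/\epsilon_a)+O(1)$.

Introduce the odd function
$$g(y)=c\int_0^\delta\ln\Big|\frac{y-x}{y+x}\Big|\frac{dx}x .$$
For $y>0$ it satisfies
$$g(y)+\frac q4=c\int_\delta^\infty\ln\Big|\frac{x+y}{x-y}\Big|\frac{dx}x. \tag{16}$$

With weights $x_i/\ell$, the even nodes and the odd nodes of $Z_a$ each converge weakly to $c\,dx$ on $[0,\delta]$. Integrating the kernels $x^{-1}\ln|1\mp x/y|$ shows that $\ell^{-1}\ln|Z_a|\to g$ in $C^1$ on the arc $|y|\ge2\delta$, including $y=\infty$. Truncating the singular kernel from below gives, uniformly for $\delta/2\le y\le2\delta$,
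$$\ln|Z_a(y)|\le\ell g(y)+o(\ell),\qquad\ln|Z_a(-y)|\ge\ell g(-y)-o(\ell). \tag{17}$$

Now let $0<y\le\delta/2$ and $t=\ln(y/\epsilon_a)$. Directly from the product, and using $x_{2i}>x_{2i-1}$ for the inequality,
$$\ln\Big|\frac{Z_a(y)}{Z_a(-y)}\Big|=-\sum_{i\le2n_a}\psi(t-t_i),\qquad\ln|Z_a(-y)|\ge\sum_{i\le n_a}\psi(t-t_{2i-1}).$$
The counting function of the nodes is $c\ln^2(x/\epsilon_a)+O(1)$. Comparison with (16) therefore gives
$$\sum_{i>2n_a}\psi(t-t_i)=2\ell\big(g(y)+q/4\big)+O(y).$$
The odd indices contribute half of this, up to $O(y)$. Lemma 4 with $(b,\beta)=(c,\frac12)$ and with $(b,\beta)=(\frac c2,\frac34)$ now yields
$$\ln\Big|\frac{Z_a(y)}{Z_a(-y)}\Big|\le2\ell g(y)+\frac q2(\ell-t)+\ln|2\cos\pi ct^2|+o(1)+O(y), \tag{18}$$
$$\ln|Z_a(-y)|\ge\ell g(-y)+\frac q4\ln y-C. \tag{19}$$
The $o(1)$ in (18) refers to $t\to\infty$.

### Step 2: The global correction

Let $v=-\frac q21_Q-\sum_{a\in\mathcal E}g(y_a)$. By (16), $v$ extends continuously to $\mathbb T$ and is smooth on the edge arcs $|y_a|<\delta$. By (6), which also holds on the circle, $v$ is a constant plus the potential $\int\ln|e^{j\theta}-e^{j\vartheta}|\rho(\vartheta)\,d\vartheta$ of
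$$\rho(\theta)=c\Big(K(\theta)-\sum_{a\in\mathcal E}\frac{s_a1_{|y_a|<\delta}}{\sin(\theta-a)}\Big).$$
This density has mean zero, and on $\mathbb T\setminus\mathbb T_\delta$ it is bounded uniformly in $\delta$. By (2), its positive and negative parts each have mass
$$c\big(2J\ln(1/\delta)+\Gamma\big)+O(\delta). \tag{20}$$

Fix a smooth even function $f$ with $f\ge0$ on $P$ and $f\le-d$ on $Q$. A suitable multiple of $\prod_{a\in\mathcal E}\sin\frac{\theta-a}2$ will do. Then $v+\delta f$ is also a constant plus a potential whose density satisfies (20).

Let $\eta>0$. Move this density radially onto a circle of radius slightly below one, which replaces the potential by a Poisson average. Then take a Riemann sum. This gives a function $\omega_0+\sum_i\omega_i\ln|e^{j\theta}-\zeta_i|$ that approximates $v+\delta f$ within $\eta$, uniformly on $\mathbb T$ and in $C^1$ on the edge arcs $|y_a|\le\delta/2$. We choose the points and weights symmetric under conjugation. Set
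$$T_1=e^{\ell\omega_0}\prod_i(z-\zeta_i)^{\lfloor\ell\omega_i\rfloor},\qquad U=\prod_{a\in\mathcal A\setminus\mathcal E}(z-e^{ja})^{\lceil q\rceil},\qquad H=T_1T_2U\prod_{a\in\mathcal E}Z_a(y_a),$$
with a polynomial $T_2$ still to be chosen. Define $\xi$ by
$$\ln|H|=\ell\Big(\delta f-\frac q21_Q\Big)+\ln|U|+\xi+\sum_{a\in\mathcal E}\big(\ln|Z_a(y_a)|-\ell g(y_a)\big)1_{|y_a|\le2\delta}. \tag{21}$$
For $T_2=1$ and large $\ell$, we have $|\xi|\le2\eta\ell$ everywhere and $|\xi'|\le2\eta\ell$ on the edge arcs $|y_a|\le\delta/2$.

We choose $T_2$ so that
$$\xi(a)+\ln|U(a)|=-\tfrac14\ln w_a\qquad(a\in\mathcal E). \tag{22}$$
This prescribes values $\lambda_a=\ln|T_2(a)|$ with $|\lambda_a|\le3\eta\ell$. With the Lagrange polynomials $L_a$ of the points $e^{ja}$, take
$$T_2=\Big(1+\sum_{a\in\mathcal E}(e^{\lambda_a/m}-1)L_a\Big)^m,\qquad m=\lceil C_1\eta\ell\rceil .$$
For $C_1$ large, depending only on $P$, the bracket is within $1/2$ of one on the circle. The bounds on $\xi$ and $\xi'$ then hold with $C_0\eta\ell$ in place of $2\eta\ell$, where $C_0$ depends only on $P$. We fix $\eta=\delta^2/(10C_0)$.

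By symmetry, $H$ has real coefficients. Adding $\sum_an_a$, $\ell$ times (20), and the degrees of $T_2$ and $U$, we find that the terms in $\ell\ln\delta$ cancel. The order of $H$ is at most
$$n(\ell)+O(\delta)\ell+O(1). \tag{23}$$

### Step 3: The loss

First let $0<y=y_a(\theta)\le\delta/2$ for an edge $a$. We have $\ell\delta(f(\theta)-f(\theta^*))\le-\ell\delta\,d(\theta)$. This outweighs the variation of $\xi+\ln|U|$ near $a$ and $a'$. Thus (18), (21) and (22) give
$$R(\theta)\le\sqrt{\frac{w_{a'}}{w_a}}\;e^{-qt}\,4\cos^2(\pi ct^2)\,e^{o(1)+O(y)}=\frac{4\tau\cos^2(\pi ct^2)}{w_ay^q}\,e^{o(1)+O(y)} .$$
Split the upper bound of Lemma 1 on this arc into three ranges.

- For $t\le(\ln\ell)/(2q)$, the bound $\hat R\le C$ gives a contribution $O(\tau\sqrt\ell)$.
- From there up to $y=1/\ell$, we have $R=o(1)$ and $w\,d\theta\sim w_ay^q\,dt$. The range has $t$-length $\sim\ell$, and the mean of $4\cos^2(\pi ct^2)$ over it tends to two. The contribution is at most $(2+o(1))\ell\tau$.
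- The range $1/\ell\le y\le\delta/2$ contributes $O(\tau\ln\ell)$.

All other $\theta\in Q$ have $d(\theta)\ge\delta/3$. There the term in $f$ lowers $\frac12\ln R$ by at least $\delta^2\ell/3$, which absorbs $\xi$ and the errors in (17). The logarithm in (19) occurs only when $\theta^*$ is within $\delta/2$ of an edge in the local coordinate. In that case $\theta$ is equally close to a point of $\mathcal A\setminus\mathcal E$, and the zero of $U$ compensates for it. Hence $R=O(\tau)$ on this set.

Altogether, $\Delta(H)\le(4J+o(1))\ell\tau$.

Given $n$, let $\ell_n$ solve $n(\ell_n)=n$. By (23), the choice $\ell=\ell_n-C_2\delta$, with $C_2$ independent of $\delta$, gives order at most $n$ for large $n$. Therefore $\limsup\Delta_n^{\rm IIR}/D(n)\le e^{qC_2\delta}$. Let $\delta\to0$. ∎

## Appendix D: Auxiliary Results

### 1. Proof of Lemma 1

By (1), $\Delta(H)=-\frac M{4\pi}\int_P\ln(1-x)\,d\theta$, where
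$$x=\sum_{k\ne0}\frac{\gamma(\theta)-\gamma(\theta_k)}{1+\gamma(\theta)}\,W(\theta_k)\le\frac{\sup\gamma}{1+\sup\gamma}<1 .$$
Thus $x\le-\ln(1-x)\le x+Cx^2$. Bound $x^2$ by $M$ times the sum of the squared terms, and unfold the integrals to $Q$. The claims follow from
$$\frac{\alpha(\theta^*)}{\alpha(\theta)}W(\theta)=R(\theta)W(\theta^*)\le\min(R,C).\qquad∎$$

### 2. Proof of Lemma 2

Delays and reflections of poles in the unit circle leave $W$ unchanged. Poles on the circle can be moved slightly inward, and (1) converges by bounded convergence. This proves the first claim.

Next let $H=H_1/H_2$ have order at most $n$. The product $\prod_{k=0}^{M-1}H_2(e^{2\pi jk/M}z)$ is a real polynomial in $z^M$. Multiplying $H$ by it preserves $W$ and gives a polynomial of degree at most $Mn$. ∎

### 3. Proof of Lemma 3

For a Nyquist-$M$ filter, $T=|H|^2/M$ satisfies $0\le T\le1$, and $W\asymp T$. At some $a\in\mathcal A$ we have $T(a)\ge1/M$. Bernstein's inequality $|T'|\le N$ gives $T\ge1/(2M)$ within distance $1/(2MN)$ of $a$. At least one side of $a$ belongs to $Q$, so Lemma 1 gives $\Delta(H)\ge N^{-q}/C$.

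Conversely, fix an integer $r$ with $2r>q+1$. Convolve $1_P$ with the normalized kernel $(\sin(m\theta/2)/\sin(\theta/2))^{2r}$, where $m=\lfloor N/r\rfloor+1$. The result $T$ is even and nonnegative, has degree at most $N$, and satisfies $\sum_kT(\theta_k)=1$. On $Q$ it obeys $T\le C(1+Nd)^{1-2r}$. A spectral factor of $MT$ therefore has $\Delta=O(N^{-q})$.

Finally, for every Nyquist-$M$ filter,
$$\int_P\gamma\,d\theta-\int_{\mathbb T}\gamma T\,d\theta=\int_Q\big(\gamma(\theta^*)-\gamma(\theta)\big)T\,d\theta\asymp\Delta(H).$$
So the optimal compaction filter also has $\Delta=O(N^{-q})$. ∎

### 4. Proof of Lemma 4

Put $\nu=2bt$ and $\lambda_i=(i-\beta-bt^2)/\nu$ for $i\in\mathbb Z$. We may assume that no $\lambda_i$ is zero. Then $t_i-t=u(\lambda_i)$, where $u(\lambda)=\sqrt{t^2+2t\lambda}-t$. Since $\psi\ge0$, we keep only the indices with $|\lambda_i|\le\sqrt t$. These indices are positive for large $t$.

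On this range, $u=\lambda+O(\lambda^2/t)$ and $u'/u=1/\lambda+O(1/t)$. The function $\lambda\psi'(\lambda)=-\lambda/\sinh\lambda$ is smooth and decays exponentially together with its derivative. Hence $F(\lambda)=\psi(u(\lambda))-\psi(\lambda)$ satisfies $F(0)=0$ and
$$|F'(\lambda)|\le C(1+|\lambda|)e^{-|\lambda|/2}/t .$$
It follows that $\sum F(\lambda_i)=\nu\int F\,d\lambda+O(1/t)$, with sum and integral over this range. Since $d\lambda=(1+u/t)\,du$ and $\psi$ is even, $\int F\,d\lambda=O(e^{-\sqrt t})$. The retained sum thus equals $\sum_{i\in\mathbb Z}\psi(\lambda_i)+o(1)$.

The Fourier transform of $\psi$ is $\pi\tanh(\pi\omega/2)/\omega$. Poisson summation gives
$$\sum_{i\in\mathbb Z}\psi(\lambda_i)=\frac{\pi^2\nu}2+\sum_{m\ge1}\frac{\tanh(\pi^2m\nu)}m\cos2\pi m(bt^2+\beta).$$
Replacing the hyperbolic tangents by one changes the series by $o(1)$, uniformly. The resulting series sums to $-\ln|2\sin\pi(bt^2+\beta)|$. The last assertion of the lemma follows from $\psi\ge0$ and $|2\sin|\le2$. ∎
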